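\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\inn}{\mathrm{in}}

\begin{document}
\title{Shortest Paths to a Prescribed Matching for the Stable Marriage Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Shortest Paths to a Prescribed Matching}
\institute{}
\maketitle

\begin{abstract}
A stable marriage can be reached from any matching by satisfying blocking pairs one at a time. Garg and Hu study paths to stability that are short and that end close to the initial matching. We ask how many blocking pairs must be satisfied when the destination is prescribed, for $n$ men and $n$ women with strict preferences. We construct instances in which the closest stable matching is reachable, but only in $\Omega(n^2)$ steps, and instances in which an unstable matching is reachable, but only in $\Omega(n^3)$ steps. We then prove that every reachable matching is reachable in $O(n^3)$ steps. Thus the worst case is $\Theta(n^3)$ for arbitrary destinations and lies between $\Omega(n^2)$ and $O(n^3)$ for stable ones. It follows that deciding reachability is in NP.
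\end{abstract}

\section{Introduction}
The stable marriage problem \cite{GS} is a basic model for allocation in markets and distributed systems. Each of $n$ men and $n$ women ranks the other side. A man and a woman block a matching if both would rather be with each other, and a matching without a blocking pair is stable.

A system that is already running starts from some existing matching and changes it one step at a time. In this paper, a \emph{step} satisfies a blocking pair: the two agents marry and their former partners become single. A \emph{path} is a sequence of steps. Paths can cycle \cite{Knuth}, but Roth and Vande Vate \cite{RVV} proved that some path always leads to a stable matching. Ackermann et al.\ \cite{Ack} give such a path of length $O(n^2)$.

These results do not let us choose where the path ends. Garg and Hu \cite{GH} argue that it should end near the initial matching. Their distance between two matchings is the sum, over all men, of the absolute difference between the ranks of the two partners. They give traversals of length $O(n^2)$ in the lattice of proposal vectors, and a separate algorithm that computes the closest stable matching. Their traversals may move a man who is in no blocking pair. This leaves the question of how long it takes to reach a chosen matching, such as the closest stable one, if every step has to be a blocking pair.

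Hoefer and Wagner \cite{HW14} studied prescribed destinations. For correlated preferences, where both members of a pair give it the same value, they show that every reachable matching is reachable in polynomially many steps \cite[Theorem 2]{HW14}. For arbitrary strict preferences they show that deciding whether a given stable matching is reachable is NP-hard. Their Theorem 3 lists this case as NP-complete, but the length bound they state assumes correlated preferences, and we know of no earlier polynomial bound for arbitrary strict preferences. Rudov \cite{Rudov} characterizes the markets in which every unstable matching can reach every stable one.

A polynomial bound cannot be taken for granted. If agents can only see nearby partners in a network, shortest paths can be exponentially long \cite{HW17}. Our steps are also closely related to token sliding on directed graphs, which is PSPACE-complete in general \cite{Ito}.

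Our results, all for strict preferences, are the following.
\begin{itemize}
\item There are instances with complete lists and a perfect initial matching in which the closest stable matching is unique and reachable, but every path to it has length $\Omega(n^2)$ (Theorem~\ref{thm:quad}). So a path of blocking pairs that ends at the closest stable matching cannot, in general, beat the quadratic length in \cite{GH}.
\item There are instances with complete lists in which an unstable matching is reachable, but every path to it has length $\Omega(n^3)$ (Theorem~\ref{thm:cubic}).
\item In every instance, with complete or incomplete lists, every reachable matching is reachable in $O(n^3)$ steps (Theorem~\ref{thm:upper}). This is our main result. It is tight by the previous item, and it places reachability in NP.
\end{itemize}
For stable destinations we do not close the gap between $n^2$ and $n^3$.

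\section{Slides and Merges}
We view an instance as a bipartite graph whose vertices are the agents and whose edges are the acceptable pairs. For two edges at $v$, we write $e<_v f$ if $v$ prefers $f$ to $e$. A step is a \emph{creation}, a \emph{slide} or a \emph{merge} according to whether it deletes zero, one or two edges.

Following the edge movement view of Hoefer \cite{Hoefer}, we put a \emph{token} on each edge of the matching. A slide moves a token from $vu$ to an edge $vx>_v vu$, where $x$ is single. We say that it has \emph{pivot} $v$, \emph{enters} $x$ and \emph{releases} $u$.

\begin{lemma}\label{lem:subset}
If a path of length $\ell$ leads from $M$ to $T$, and $M'\subseteq M$, then a path of length at most $\ell$ without creations leads from $M'$ to a subset of $T$. Every subset of $T$ reaches $T$ by at most $n$ creations.
\end{lemma}
\begin{proof}
Follow the given steps from $M'$, skipping a pair whenever both of its members are single. The current matching remains a subset of the one on the given path, so each pair that we satisfy is blocking. The second claim is clear. \qed
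\end{proof}

Our two constructions specify only the beginning of each list. We call the specified pairs \emph{listed}, and append the missing agents in any order. A path without creations that starts from listed pairs forms only listed pairs. In both constructions a queue of tokens is made to travel along a path, as in the quadratic example for token sliding \cite{Demaine}. The difficulty here is to keep the tokens from merging.

\section{Paths to the Closest Stable Matching}
Let $s\ge3$. The instance has two \emph{pipes}. Pipe $i\in\{0,1\}$ consists of agents $v^i_0,\dots,v^i_{4s-1}$ from alternating sides, where $v^0_0$ is a man and $v^1_0$ is a woman. Each of them lists its successor and then its predecessor.

For $1\le k\le 2s$, let $c_k=v_0^{k\bmod 2}$. Stage $k$ has an agent $a_k$ on the same side as $c_k$, three agents $b_k,x_k,t_k$ on the other side, and its own \emph{lock} with men $p_1,p_2,p_3$ and women $q_1,q_2,q_3$. The lists are shown in Fig.~\ref{fig:lists}, with these conventions.
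\begin{itemize}
\item Stage indices are taken modulo $2s$, except that $x_{2s}b_1$ is not listed.
\item The agent $y_k$ is whichever of $p_2,q_2$ in lock $k$ is opposite to $a_k$. It puts $a_k$ at the head of its list.
\item After $v_1^i$, the agent $v_0^i$ lists the $b_k$ with $k\equiv i \pmod 2$, by increasing $k$.
\item The women $d_1,d_2$ are shared by all locks. Each $d_j$ and a man $d_j'$ are mutual first choices.
\end{itemize}

\begin{figure}
\centering
\begin{tabular}{l|l||l|l||l|l}
$a_k$ & $x_k,\ b_k,\ t_k,\ y_k$ & $p_1$ & $q_3,\ d_1,\ d_2,\ q_1,\ q_2$ & $q_1$ & $p_3,\ p_1$\\
$b_k$ & $x_{k-1},\ c_k,\ a_k,\ t_{k-1}$ & $p_2$ & $q_2,\ q_3$ & $q_2$ & $p_1,\ p_2$\\
$x_k,t_k$ & $a_k,\ b_{k+1}$ & $p_3$ & $q_3,\ q_1$ & $q_3$ & $p_2,\ p_1,\ p_3$
\end{tabular}
\caption{The lists of stage $k$ and its lock, best partner first.\label{fig:lists}}
\end{figure}

There are $n=14s+2$ agents on each side. Let $M'$ consist of all pairs $a_kt_k$, $p_iq_i$ and $d_jd_j'$, the pairs $x_kb_{k+1}$ with $k<2s$, and the pairs $v^i_{2j}v^i_{2j+1}$ with $j<s$. We obtain a perfect matching $M$ by adding the unlisted pairs $x_{2s}b_1$ and $v^0_jv^1_j$ for $j\ge 2s$. Let $S$ consist of all pairs $a_kx_k$, $t_kb_{k+1}$, $d_jd_j'$ and $v^i_{2j}v^i_{2j+1}$, together with $p_1q_2,p_2q_3,p_3q_1$ in each lock.

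\begin{lemma}
$S$ is the unique stable matching closest to $M$.
\end{lemma}
\begin{proof}
Repeatedly removing mutual first choices shows that every stable matching agrees with $S$ outside the locks. In $S$ each woman of a lock has her best remaining man, so $S$ is stable. The man-optimal matching uses $\{p_1q_3,p_2q_2,p_3q_1\}$ in each lock. It is the worst stable matching for every woman, so all stable matchings use only listed pairs. The only other perfect matching of a lock is $\{p_1q_1,p_2q_2,p_3q_3\}$, which $p_1q_3$ blocks. A lock contributes $1+1+1$ to the distance from $M$ when it is matched as in $S$, and $3+0+1$ when it is matched in the man-optimal way. \qed
\end{proof}

\begin{theorem}\label{thm:quad}
In this instance, which has complete strict lists, $S$ is reachable from $M$, and every path from $M$ to $S$ has length at least $4s(s-2)=\Omega(n^2)$.
\end{theorem}
\begin{proof}
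We omit the superscript of the pipe. To reach $S$, do the following for $k=1,\dots,2s$. Move each token on the edges of the pipe of $c_k$ two edges forward, front token first. Then satisfy $b_ka_k$, $b_kc_k$, $a_ky_k$, $a_kx_k$ and $c_kv_1$, followed by $p_2q_3$, $p_3q_1$ and $p_1q_2$. At the end, satisfy all pairs $t_kb_{k+1}$. The unlisted pairs of $M$ obstruct none of these steps.

For the lower bound, Lemma~\ref{lem:subset} lets us consider a path without creations from $M'$ to a subset of $S$. A pair $a_kx_k$, once formed, is never deleted. For $k>1$, the agent $b_k$ stays with $x_{k-1}$ until $a_{k-1}x_{k-1}$ is formed, and can never return.

Until $a_ky_k$ is formed, lock $k$ is matched either as in $M$ or as $\{p_1q_3,p_2q_2\}$. Neither is a subset of $S$, so $a_ky_k$ is formed at some time, and just before that $a_k$ is single. Neither $t_k$ nor $x_k$ ever leaves $a_k$, so $b_k$ has left $a_k$ for $c_k$. This happens at a time $\tau_k$ when $a_kx_k$ has not been formed but, if $k>1$, $a_{k-1}x_{k-1}$ has. Hence $\tau_1<\dots<\tau_{2s}$.

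Since $c_k$ prefers $b_k$ to $b_{k+2}$, it is left by a partner between $\tau_k$ and $\tau_{k+2}$. No $b_j$ ever leaves $c_j$, so that partner is $v_1$. Thus $v_1v_2$ is formed at least $s-1$ times in each pipe. A pipe edge $v_jv_{j+1}$ can be formed only when $v_{j+1}$ is single, so tokens in a pipe never merge, keep their order and advance one edge at a time. At least $s-2$ new tokens therefore end behind the $s$ original ones, and each original token makes at least $2(s-2)$ slides. \qed
\end{proof}

\section{Paths of Cubic Length}
We now force $\Omega(n)$ tokens to travel $\Omega(n^2)$ edges each. The tokens go back and forth between two rooms, using new edges each time, and a system of gates keeps them from overtaking one another.

Let $K\ge2$ and $s=2K$. Each of the \emph{rooms} $0$ and $1$ has men $m_0,\dots,m_{s-1}$ and women $w_j$, $j\in\mathbb Z_s$. For $0\le k\le K$, \emph{corridor} $C_k$ is the following path in room $k\bmod 2$:
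\[ m_0,\ w_{k+1},\ m_1,\ w_{k+2},\ \dots,\ w_{k+s-1},\ m_{s-1}. \]
Its edges $m_iw_j$ have $j-i\in\{k,k+1\}$, so the corridors are edge-disjoint. We join them through new women $g_1,\dots,g_K$, the \emph{gates}, into the walk $W=C_0,g_1,C_1,\dots,g_K,C_K$. An edge of $W$ has \emph{level} $k$ if it lies in $C_k$ or joins $C_k$ to a gate.

An agent in a room prefers edges of lower level, and within a level prefers the later edge of $W$. There are also men $h_1,\dots,h_{K-1}$, the \emph{keepers}. Keeper $h_k$ lists $g_k,g_{k+1}$. Gate $g_k$ lists $h_{k-1},h_k$ (those that exist), then her successor on $W$, then her predecessor. With one extra man, each side has $n=5K$ agents.

Let $F_k=\{m_iw_{k+i+1}:0\le i\le s-2\}\subseteq C_k$, and put
\[ M=F_0\cup\{h_kg_{k+1}:1\le k<K\},\qquad T=F_K\cup\{h_kg_k:1\le k<K\}. \]

\begin{theorem}\label{thm:cubic}
In this instance, which has complete strict lists, the unstable matching $T$ is reachable from $M$, and every path from $M$ to $T$ has length at least $4K^2(K-1)=\Omega(n^3)$.
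\end{theorem}
\begin{proof}
To reach $T$, for $k=1,\dots,K$ move the tokens from $F_{k-1}$ along $W$ to $F_k$, front token first, and then satisfy $h_kg_k$ if $k<K$.

Now consider any path without creations from $M$ to a subset of $T$. Say that it is in \emph{phase} $k$ when exactly $h_1,\dots,h_{k-1}$ have moved to their first choices. In phase $k$, every gate except $g_k$ is with a keeper, no gate can leave her keeper, and $h_k$ is the only keeper who can move. So the path runs through the phases in order.

A new edge of $W$ is preferred to a deleted one at a common vertex. If that vertex is in a room, the level does not increase. Otherwise the vertex is the one gate without a keeper. Hence all levels in phase $k$ are at most $k$.

Suppose that an edge of level at most $k-2$ is present in phase $k$. The gates $g_1,\dots,g_{k-1}$ stay with their keepers from now on, so such an edge lies inside a room and can be deleted only by another such edge. This is impossible, because $T$ has no such edge.

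Thus in phase $k$ all tokens on $W$ have level $k-1$ or $k$. The edges of these two levels form a simple path in which every inner vertex prefers its successor. So every step that forms an edge of $W$ is a slide by one edge along $W$. Each move of a keeper removes at most one token from $W$, so at least $(s-1)-(K-1)=K$ tokens survive. Each of them visits all $2s$ edges of each of the levels $1,\dots,K-1$. \qed
\end{proof}

Adding couples of mutual first choices extends both lower bounds to all large $n$.

\section{Schedules}
We turn to the upper bound. Fix an instance and a destination $T$, and call a matching \emph{good} if $T$ is reachable from it. By Lemma~\ref{lem:subset}, every subset of a good matching is good. A matching is \emph{reducible} if a path of length $O(n^2)$ leads from it to a good matching with fewer edges. All implied constants are absolute. We will show that every good matching is reducible or is within $O(n^2)$ steps of a subset of $T$.

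Most of our merges arise as follows. Suppose that two tokens can slide into the same single vertex $x$, along edges $f$ and $g$. If we form first the edge that $x$ likes less and then the other, one token survives, on the edge that $x$ prefers. We call this a \emph{collision} of $f$ and $g$.

A good matching is \emph{terminal} if it is a subset of $T$, or if at most two steps lead from it to a good matching with fewer edges. In a sequence of slides, a token \emph{aims at} $x$ if it is on an edge $e<_v vx$ and its coming slides take it to an edge $\ge_v vx$ using only the pivot $v$. In particular, a token aims at the vertex that its next slide enters.

\begin{lemma}\label{lem:aim}
Let a sequence of slides end in a good matching. If other tokens enter $x$ during a period in which token $A$ aims at $x$, then the matching just before the last such entry is terminal.
\end{lemma}
\begin{proof}
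Let $A$ aim through $f=vx$, and let $B$ make that entry along $g$. Collide $f$ and $g$. If $g$ survives, we have a subset of the next matching in the sequence. If $f$ survives, continue the sequence without $B$, and without the slides of $A$ in this period to edges $\le_v f$. No other token enters $x$ before the period ends, so this is a path, and it leads to a subset of the final matching. In both cases the collision leaves a good matching. \qed
\end{proof}

\begin{definition}[schedule]
A \emph{schedule} for a good matching $M$ is a sequence of slides from $M$ to a terminal matching. A token is \emph{active} if it moves in the schedule, and $\varphi(M)$ is the least possible number of active tokens. The \emph{weight} of a slide is the number of places that its pivot moves up its list. A schedule is \emph{optimal} if it has $\varphi(M)$ active tokens, subject to this has least total weight, and subject to this has the most slides.
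\end{definition}

A schedule exists: take a path without creations to a subset of $T$, and stop before its first merge. We have $\varphi(M)\le n$, and $\varphi(M)=0$ only if $M$ is terminal. At a given point of a schedule, a token is \emph{finished} if it has no slide left. A token and its next slide are \emph{enabled} if the vertex that this slide enters is currently single.

\begin{lemma}\label{lem:opt}
The following hold at every point of an optimal schedule.
\begin{enumerate}
\item[(a)] No token enters a vertex at which another token aims.
\item[(b)] Any enabled slide can be made at once, and the reordered schedule is optimal.
\item[(c)] If the next edge $f$ of a token enters a matched vertex $x$, then $x$ prefers its current edge to $f$.
\item[(d)] If the next slide of a token goes from $e$ to $f$ with pivot $v$, there is no single $x$ with $e<_v vx<_v f$.
\item[(e)] At most $n$ consecutive slides enter agents of the same side.
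\end{enumerate}
\end{lemma}
\begin{proof}
No proper prefix ends in a terminal matching, since it would be a schedule of smaller weight. So Lemma~\ref{lem:aim} gives (a), and (b) follows from (a).

If (c) failed, we could form $f$ by a merge. By (a), we could then continue the schedule without the token that was at $x$, so the current matching would be terminal. If (d) failed, then by (a) we could insert a slide to $vx$, which adds a slide and keeps the weight.

For (e), suppose that consecutive slides enter only men, and that $x$ is entered twice. Every token keeps its woman, whose partner only improves. So the two entries are by different tokens, and the second token aims at $x$ when the first one enters, contrary to (a). The case of women is symmetric. \qed
\end{proof}

Once an optimal schedule is fixed, we call every matching reached by enabled slides a \emph{state}. By (b), states are good and Lemma~\ref{lem:opt} applies to them. The \emph{solo run} of a token from a state consists of making its slides for as long as it is enabled. A solo run repeats no edge, since deleting a loop would lower the weight.

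\section{Rings}
Tokens can wait for each other in a cycle. This section studies the structure that they then form.

\begin{definition}[ring]
A \emph{track} is a cyclic sequence of distinct edges such that each edge shares with the next one a vertex that prefers the next one, and the edges at any one vertex are consecutive. A track is a \emph{ring} with $r\ge1$ tokens if exactly $r$ tokens touch its vertices, all of them lie on track edges, and the track has $r+1$ pairwise disjoint edges.
\end{definition}

Each vertex $x$ of a track is entered by exactly one track edge, denoted $\inn(x)$, so the track has length $L\le2n$. A vertex on only one track edge is \emph{pendant}, and the other vertices are \emph{core}. If three consecutive edges share a vertex, the middle one has a pendant end. Deleting an edge with a pendant end leaves a track.

Number the positions on the track by the integers, with period $L$. A \emph{span} is a maximal interval of positions whose edges contain a given vertex. A \emph{placement} of $r$ tokens is an increasing sequence $(P_k)_{k\in\mathbb Z}$ with $P_{k+r}=P_k+L$ in which no span contains two consecutive terms. Placements describe exactly the sets of $r$ disjoint track edges. To \emph{advance} a token is to slide it to the next position.

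The next lemma is a form of the liveness argument for marked graphs \cite{CHEP}.

\begin{lemma}\label{lem:ring}
In a ring, some token can always advance. If $P\le Q$ are placements of its $r$ tokens, then $\sum_{k=1}^r(Q_k-P_k)$ advances lead from $P$ to $Q$.
\end{lemma}
\begin{proof}
Token $k$ cannot advance exactly when the span that starts at $P_k+1$ contains $P_{k+1}$. If this held for all $k$, then $r$ vertices would cover all track edges, although $r+1$ of these edges are disjoint.

If $P_k<Q_k$ and token $k$ cannot advance, then $P_{k+1}<Q_{k+1}$, since otherwise that span would contain $Q_k$ and $Q_{k+1}$. So if $P\ne Q$, some token with $P_k<Q_k$ can advance. \qed
\end{proof}

We use three facts repeatedly.
\begin{itemize}
\item[(R1)] Any placement reaches any other with as many tokens in $O(n^2)$ slides, because the second can be indexed so that $0\le Q_k-P_k<3L$. Hence a good matching stays good if the $r$ tokens of a ring are replaced by any placement of at most $r$ tokens.
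\item[(R2)] Taking $Q_k=P_{k+1}$ gives a \emph{round}: $L$ slides that form every track edge once and restore the matching.
\item[(R3)] If a core vertex $v$ is single, the last token before $\inn(v)$ can advance to $\inn(v)$ on its own. Indeed, no span that starts before $\inn(v)$ extends beyond it.
\end{itemize}

We now show that entering a ring along any other edge tends to make the matching reducible. We begin with a token from outside.

\begin{lemma}\label{lem:outside}
Suppose that in some state the next slide of a token $X$ enters a vertex $x$ of a ring, and $X$ is not a token of that ring. Then the state is reducible.
\end{lemma}
\begin{proof}
Insert a round before the rest of the schedule. During the round a token enters $x$ while $X$ aims at $x$. By Lemma~\ref{lem:opt}(a) this is the last such entry, and Lemma~\ref{lem:aim} applies. \qed
\end{proof}

Next let $d$ be a track edge, and let $f=yx$ be an edge that is not on the track, although $x$ is. We call $f$ a \emph{shortcut from $d$ into $x$} if either
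\begin{itemize}
\item $y\in d$ and $d<_y f$, or
\item $y$ is single and off the track, and $d<_v vy<_y f$ for a core vertex $v\in d$.
\end{itemize}
In both cases $x\notin d$. If $x$ is single, a token on $d$ can reach $f$ in one or two slides.

\begin{lemma}\label{lem:short}
Let a good matching $N$ have a ring with $r\ge2$ tokens, and let $f=yx$ be a shortcut from $d$ into $x$. Then $N$ is reducible in each of these cases.
\begin{enumerate}
\item[(a)] $d\in N$, the vertex $x$ is single, and $N-d+f$ is good.
\item[(b)] $f<_x z$ for some track edge $z$, and $d$ belongs to a set $D$ of $r+1$ disjoint track edges.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $X$ be the token on $d$, and let $g=\inn(x)=ux$. The vertices $u$ and $y$ are distinct and on the same side.

\emph{Case 1: $f>_x g$.} We put one token on $g$, and bring another to $f$ by a merge, so as to leave a proper subset of $N-d+f$.

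If $u\notin d$, use (R1) to reach the placement in which one token other than $X$ has been moved to $g$, choosing the token at $u$ if there is one. Then move the token on $d$ to $f$.

If $u\in d$, the shortcut is of the second kind and $d=vu$. When $d<_u g$, slide $X$ to $g$, which releases $v$. The preceding token advances to $\inn(v)$ by (R3), and goes on to $vy$ and $f$. When $g<_u d$, slide $X$ to $vy$, which releases the core vertex $u$. The preceding token advances to $\inn(u)$ and slides to $g$, and then $X$ goes to $f$.

\emph{Case 2: $f<_x g$ and $y$ is not core.} Move $X$ to $f$, and delete $d$ from the track if $y$ is pendant. The track still has $r$ disjoint edges, so the other $r-1$ tokens can make a round. The step onto $g$ is a merge that removes $X$, and the round ends in $N-d$.

\emph{Case 3: $f<_x g$ and $y$ is core.} Here $y\in d$. Advance tokens for as long as possible without stepping onto $g$. This takes at most $rL$ slides, and $x$ stays single. By Lemma~\ref{lem:ring}, some token $B$ can now advance onto $g$. Its edge contains $u$, and therefore not $y$.

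Let $X'$ be the last token that held $y$. If $X'=B$, then $y$ is single and all other tokens lie after $g$ and before $\inn(y)$, so one of them could still advance by (R3). Hence $X'\ne B$.

Now replay the advances, but let $X'$ slide to $f$ as soon as it holds $y$, and leave it there. The later advances enter neither $x$ nor $y$, so they remain possible. Then $B$ steps onto $g$ by a merge. This leaves $r-1$ tokens on the track, and the matching is good by (R1).

(b) Let $d'$ be the edge of $D$ at $x$, if there is one. If $d'>_x f$, take $z=d'$. Write $z=xz'$. By (R1) we can put the tokens on all edges of $D$ but one. We omit the edge of $D-d$ at $z'$ if there is one, and otherwise any edge other than $d$ and $d'$.

Now $x$ is single or prefers $f$ to its edge. So the token on $d$ can move to $f$, and then to $z$, because $z'\neq y$ is single at that point. The result is good by (R1). If the step to $f$ was a merge, we are done. Otherwise part (a) applies to this placement. \qed
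\end{proof}

\section{The Cubic Upper Bound}
The main step shows that, unless a merge is close, one more token can be brought to rest while the others make only $O(n)$ slides.

\begin{lemma}\label{lem:progress}
Let $M$ be good and not terminal. Then $M$ is reducible, or $O(n)$ slides followed by a sequence of slides of one token lead to a good matching $M'$ with $\varphi(M')<\varphi(M)$.
\end{lemma}
\begin{proof}
Fix an optimal schedule for $M$.

\emph{Step 1: making room.} Make enabled slides that enter men until none is left. Then make enabled slides that enter women for as long as possible, but hold back any token whose following slide would enter a single man. By Lemma~\ref{lem:opt}(e), we reach a state $N$ in at most $2n$ slides. The second part does not change the set of single men, so it enables no slide that enters a man. Hence the next two slides of any token enabled in $N$ enter a single woman and a single man, and take it to an edge whose ends are both single in $N$.

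If an active token is finished in $N$ or finishes on its solo run, we are done. Otherwise each active token stops because the vertex it must enter is held by another token, for which it \emph{waits}. That token has to move later, so it is active.

The solo runs from $N$ are vertex-disjoint. Otherwise we could stop one run just before it first enters a vertex of another, and then make the other run, contrary to Lemma~\ref{lem:opt}(a).

\emph{Step 2: the active tokens lie on rings.} Let $A_1,\dots,A_r$ wait for each other cyclically, so that $r\ge2$. Let $e_i$ be the edge of $A_i$ in $N$, and let $f_i$ be its next edge after its solo run. Form a closed walk by listing, for each $i$, the edge $e_i$, the edges of the run, and $f_i$. By Lemma~\ref{lem:opt}(c), the common vertex of $f_i$ and $e_{i+1}$ prefers $e_{i+1}$. So a token can follow the walk from $e_i$ to $e_{i+1}$ once $e_{i+1}$ is vacated.

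Suppose that the run of $A_i$ enters a vertex $x$ that $A_i$ has held before. Take the first such slide, from $e$ to $f$. By Lemma~\ref{lem:opt}(a), $x$ is not the vertex that $f_{i-1}$ enters. So the walk enters $x$ after $f_{i-1}$ and before $e$, along some edge $g$. The edges $e$ and $g$ are disjoint: one end of $e$ is on the side of $x$ and differs from it, and the other is not in $g$ because $g\ne f$. Both ends of $e$ have been held without interruption since $A_i$ first held them, so $e$ is also disjoint from the edges from $e_i$ up to $g$.

With $A_i$ on $e$, let $A_{i-1}$ follow the walk until just before $g$, and collide $f$ and $g$. If $f$ survives, we have a subset of a state. If $g$ survives, move each of the other $r-2$ tokens $A_j$ from $e_j$ to $e_{j+1}$, in the order $j=i-2,i-3,\dots$, and then move the survivor to $e_{i+1}$. This gives $N-e_i$. In both cases $M$ is reducible.

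So we may assume that the walk enters each vertex once, which makes it a track. Some $A_i$ is enabled in $N$, since one of them moves first. By Step 1 its run contains an edge disjoint from $e_1,\dots,e_r$, so the track is a ring.

If some active token is on no waiting cycle, then one such token waits for a token of a ring, and Lemma~\ref{lem:outside} applies after its solo run. We may therefore assume that the active tokens are exactly the tokens of some vertex-disjoint rings.

\emph{Step 3: tokens that leave a ring.} Fix one ring $R$, with $r$ tokens. While some vertex $v$ of $R$ ranks an edge $vt$ between two of its track edges, with $t$ single and on no ring, insert $vt$ into the track. This keeps $R$ a ring. Then make enabled slides of tokens of $R$ onto track edges for as long as possible, reaching a state $Y$. By (R1), if $Y$ is reducible then so is $M$.

An unfinished token of $R$ is \emph{leaving} in $Y$ if its next edge is not on the track, and \emph{stalled} otherwise. By Lemma~\ref{lem:opt}(d), a stalled token cannot be about to skip an edge with a pendant end. So its next edge is the next position, and it cannot advance.

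\smallskip\noindent\emph{Claim.} Let $X$ be leaving. Suppose that $X$ is enabled in $Y$, or that $R$ has $r+2$ disjoint edges. Then $M$ is reducible, or $X$ finishes by a solo run that enters no vertex of any ring.

\smallskip
Only tokens of rings can obstruct $X$. So we may assume that a remaining slide of $X$ enters a vertex $x$ of a ring. Let the first such slide go from $e$ to $f$. The solo run of $X$ reaches $e$. If $x$ is on another ring, Lemma~\ref{lem:outside} applies. It also applies if $e$ contains no core vertex of $R$: after we delete the track edge at a pendant vertex of $e$, if there is one, the other $r-1$ tokens form a ring that contains $x$.

It remains to treat $x$ on $R$ and a core vertex $v\in e$. Let $d$ be the edge of $X$ in $Y$. All slides from $d$ to $e$ have pivot $v$. If $e=d$, then $f$ is a shortcut from $d$. If $e\ne d$, then $v$ prefers $e$ to all its track edges, because $e$ was not inserted into the track. In that case $f$ is a shortcut from every track edge at $v$.

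If $x$ is single in $Y$, then $Y-d+f$ is a state, and Lemma~\ref{lem:short}(a) applies. Otherwise $x$ prefers a track edge to $f$, by Lemma~\ref{lem:opt}(c), and we only need the set $D$ of Lemma~\ref{lem:short}(b). If $e\ne d$, any $r+1$ disjoint track edges that cover $v$ will do, and we can arrange this by exchanging one edge for $\inn(v)$. If $e=d$, then $X$ is not enabled, so there are $r+2$ disjoint track edges, and $d$ meets at most two of them. This proves the claim.

\emph{Step 4: reaching an exit in $O(n)$ slides.} Let $P$ and $Q$ be the placements of $R$ in $N$ and $Y$. Shift the indices of $Q$ so that it is least subject to $P\le Q$. Then $Q_j<P_{j+1}$ for some $j$.

Suppose first that $R$ has $r+2$ disjoint edges. If token $j$ is stalled, the span that starts at $Q_j+1$ contains $Q_{j+1}$, and hence $P_{j+1}$. It cannot also contain $P_{j+2}$, so $Q_{j+1}<P_{j+2}$. By Lemma~\ref{lem:ring} not all tokens are stalled, so we can choose $j$ such that token $j$ is finished or leaving.

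The sequence $Z_k=\min(Q_k,P_{k+1})$ is a placement, since a span containing $Z_k$ and $Z_{k+1}$ would contain two consecutive terms of $Q$ or of $P$. We reach it from $P$ in at most $L$ slides, and $Z_j=Q_j$. By the claim, we may assume that token $j$ now finishes without entering a ring. Let $M'$ be the result. The advances from $Z$ to $Q$ do not move token $j$ and are still possible. Together with the rest of the schedule, they form a schedule for $M'$ with fewer active tokens.

Suppose next that $R$ does not have $r+2$ disjoint edges. We show that $Q_k<P_{k+3}$ for all $k$. If this failed, it would fail for some $k$ with $j-r<k<j$. Then
\[ Q_k,\dots,Q_j,\ P_{j+2},\dots,P_{k+r+2} \]
would be one period of a placement of $r+2$ tokens, because each of the intervals $[Q_j,P_{j+2}]$ and $[P_{k+r+2},Q_{k+r}]$ contains two terms of $P$. Hence at most $3L$ slides lead from $N$ to $Y$.

By Lemma~\ref{lem:outside}, we may assume that in $Y$ no token of $R$ is about to enter another ring. The tokens of $R$ cannot all obstruct each other, so one of them is finished or enabled. An enabled token is leaving, and the claim applies to it. \qed
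\end{proof}

The single token in Lemma~\ref{lem:progress} may make up to $n^2$ slides. We bound these slides together.

\begin{lemma}\label{lem:segment}
Every good matching $M$ is reducible or reaches a subset of $T$ in $O(n^2)$ slides.
\end{lemma}
\begin{proof}
At most $n$ applications of Lemma~\ref{lem:progress} lead to a matching that is reducible or is a subset of $T$. The path consists of at most $n$ \emph{runs}, each made by one token, and $O(n^2)$ other slides. Let $\tau$ be a shortest path of this form to the same matching.

Call a slide of a run \emph{returning} if it enters a vertex that the token held earlier in that run. A run has at most $2n$ other slides. If the returning slides form distinct edges, $\tau$ has length $O(n^2)$ and we are done. Otherwise let returning slides at times $t_1<t_2$ form the same edge $f$, with $t_2$ least. Then $t_2=O(n^2)$.

Let token $A$ enter $x$ at time $t_1$, and let $g$ be an earlier edge of its run at $x$. We have $f<_x g$, since otherwise the run could be shortened. So $A$ can slide from $f$ back to $g$. The part of the run from $g$ to $f$ thus closes into a cycle $C$, which a token can follow as long as no other token touches it.

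Some other token enters a vertex of $C$ during $(t_1,t_2]$. Otherwise the slide at $t_2$ would be made by $A$, and leaving $A$ on $f$ in between would shorten $\tau$.

Follow $\tau$ from time $t_1$, but keep $A$ on $f$. Whenever another token $B$ is about to enter a vertex of $C$, move $A$ around $C$ until it is about to enter the same vertex, and collide the two edges. If the edge of $B$ survives, we have a subset of the current matching of $\tau$, and we stop. Otherwise return the survivor to $f$, where it takes the role of $A$, and continue without $B$. If we get to time $t_2$, we again have a subset of the current matching of $\tau$, which contains $f$. So the first collision, which comes within $O(n^2)$ steps, leaves a good matching. Hence $M$ is reducible. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
In any instance with $n$ men, $n$ women and strict, possibly incomplete, lists, if a matching $T$ is reachable from a matching $M$, then it is reachable by satisfying $O(n^3)$ blocking pairs.
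\end{theorem}
\begin{proof}
A matching has at most $n$ edges, so at most $n$ applications of Lemma~\ref{lem:segment} lead from $M$ to a subset of $T$. Lemma~\ref{lem:subset} completes the path. \qed
\end{proof}

The path is a certificate of polynomial size. Hoefer and Wagner prove NP-hardness for strict preferences and a stable destination \cite[Theorem 3]{HW14}, so we obtain the following.

\begin{corollary}
For strict preferences, deciding whether one given matching is reachable from another is in NP. It is NP-complete, whether or not the destination is required to be stable.
\end{corollary}

\section{Conclusions and Future Work}
For strict preferences, the shortest path of blocking pairs to a reachable matching has length $\Theta(n^3)$ in the worst case. The path to the closest stable matching of Garg and Hu, when it exists, may need $\Omega(n^2)$ steps and never needs more than $O(n^3)$.

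Our cubic example depends on the fact that a token left behind can never be removed. The destination there is unstable, and we do not know how to enforce the same behavior with a stable one. We therefore end with a question. Is every reachable \emph{stable} matching reachable in $O(n^2)$ steps?

\end{document}
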